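\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,thm-restate,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Gs}{\bm{G}^*}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Generative Mode Coverage:\\ An Exact Guarantee for Every Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generator can be close to its training distribution and still omit a rare mode.
Zhong, Mo, Xiao, Chen and Zheng (2019) showed that a mixture of such generators, trained on reweighted data, gives every mode a constant fraction of its true probability.
The fraction that their algorithm guarantees is below $0.087$, however accurate and numerous the generators are.
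We determine the best possible guarantee.
With $T$ generators of total variation error $\gamma<1$, every set of probability at least $\mu\ge\gamma^T$ can be given the fraction $(1-\gamma)(1-\gamma^T/\mu)/(1-\gamma^T)$ of its probability, and no method can guarantee more.
We also find the exact optimum for uniform mixtures.
More generally, for any divergence that obeys data processing, a one-dimensional recursion gives the optimal guarantee.
A single algorithm attains it for all divergences, accuracies and numbers of rounds, without knowing the divergence or the accuracy.
For example, if each generator has excess log-loss at most $\gamma$, then $(1+o(1))\ln n/\ln\ln n$ generators are necessary and sufficient to cover all $n$ points of a dataset at any fixed ratio below $e^{-\gamma}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Generative models are trained to make a statistical distance small, and a small distance leaves room for \emph{missing modes}.
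A generator at total variation distance $0.1$ from the data may never produce a tenth of them.
Zhong et al.~\cite{zhong} therefore proposed a local requirement.
Given a data distribution $P$ on a space $\X$, a generator $G$ is said to \emph{$\psi$-cover} a set $\Sc$ if
\begin{equation}\label{eq:cover}
G(\Sc)\ge\psi\cdot P(\Sc).
\end{equation}
The goal is to obtain \eqref{eq:cover} for all sets with $P(\Sc)\ge\mu$, with $\psi$ large and $\mu$ small.
On a dataset of $n$ points, taking $\mu=1/n$ covers every point.

Their main theorem reaches this goal with a uniform mixture of generators $G_1,\dots,G_T$, where $G_t$ is trained on a reweighting $P_t$ of $P$.
If $D_{\rm TV}(G_t\|P_t)\le\gamma$ in all rounds, then sets of probability at least $\mu=2^{-\eta T}$ are covered at the ratio
\begin{equation}\label{eq:old}
\psi=\Bigl(1-\frac{\gamma+2\delta}{\ln2}-\eta\Bigr)\delta\ \le\ \frac{\bigl((1-\eta)\ln2-\gamma\bigr)_+^2}{8\ln2},
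\end{equation}
where $\delta$ is a parameter of the algorithm \cite[Theorem~1]{zhong}.
This ratio is less than $0.087$ even for perfect generators.
It is positive only if $\gamma<\ln2$ and $T>\log_2(1/\mu)$.
Other training objectives enter only through the bounds that they imply on total variation.
The theorem thus leaves a basic question open: \emph{how much coverage can $T$ generators of a given accuracy guarantee?}

We answer this question exactly, for every $T$ and every $f$-divergence.

\subsection{A Residual Analysis}\label{sec:residual}
Total variation gives the simplest picture of the answer.
We keep a \emph{residual} $w_t$, the part of the data density $p$ that the generators have not yet supplied.
Starting from $w_1=p$, we train $G_t$ on the normalized residual and subtract a multiple of its density $g_t$:
\begin{equation}\label{eq:update}
W_t=\int w_t,\qquad p_t=\frac{w_t}{W_t},\qquad w_{t+1}=(w_t-\alpha_tg_t)_+ .
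\end{equation}
Summing $w_t\le\alpha_tg_t+w_{t+1}$ over $t$ gives $p\le\sum_t\alpha_tg_t+w_{T+1}$.
Hence, for any steps $\alpha_t\ge0$ with $A=\sum_t\alpha_t>0$, the mixture $\Gs=\sum_t\alpha_tG_t/A$ satisfies
\begin{equation}\label{eq:cert}
\Gs(\Sc)\ge\frac{P(\Sc)-W_{T+1}}{A}\qquad\text{for every measurable }\Sc .
\end{equation}
Suppose that $\gamma=0.1$ and take $\alpha_t=W_t$.
Each round removes at least nine tenths of the residual, so $W_{T+1}\le10^{-T}$ and $A\le1/0.9$.
It follows that $\Gs(\Sc)\ge0.9\,(P(\Sc)-10^{-T})$.

Both numbers in this bound are forced.
An adversary can discard a tenth of each training distribution and put that mass where there are no data, which limits the ratio to $0.9$.
If the discarded parts are independent, then a set of probability $10^{-T}$ is discarded every time.

\paragraph{Takeaway.}
A large step removes more of the residual, but it also spends mixture weight on regions that are already supplied.
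For other divergences, the right balance depends on the divergence and changes from round to round.
Our contributions are
\textbf{i)} a line search that finds this balance from the trained generator alone (Section~\ref{sec:alg}),
\textbf{ii)} a proof that its guarantee is exactly optimal for every divergence (Theorem~\ref{thm:main}), and
\textbf{iii)} closed forms for total variation, including uniform mixtures, and sharp numbers of rounds for six standard objectives (Theorems~\ref{thm:tv} and~\ref{thm:rates}).

\section{Related Work}\label{sec:rel}

The problem and the best previous guarantee that we know of are due to Zhong et al.~\cite{zhong}.
Their algorithm doubles the weight of each point that the latest generator undercovers.
Besides \eqref{eq:old}, they give a nonconstructive minimax argument for the ratio $(1-2\delta-\gamma)\delta$, whose maximum is $(1-\gamma)^2/8$.
Schreurs et al.~\cite{schreurs} improved the empirical performance of that algorithm by leverage score sampling.
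Chen et al.~\cite{chen} study a related coverage profile, bounding it in terms of the KL divergence and, for maximum likelihood, in terms of the sample size.
Our question concerns the number of models that have to be trained.

Another line of work boosts generative models in order to reduce a global divergence, with multiplicative~\cite{grover,cranko} or additive~\cite{adagan} combinations.
The closest to our method is AdaGAN~\cite{adagan}.
Its Theorem~1 shows that the ideal component to add with weight $\beta$ to a model $g$ is proportional to $(\lambda p-(1-\beta)g)_+$ for a suitable $\lambda$, so training on a clipped residual is an existing idea.
Residuals of this kind also drive greedy rejection sampling~\cite{harsha}.
AdaGAN's convergence analysis for imperfect generators needs their errors to shrink with the error of the current mixture.
Here the error stays fixed, and the steps are chosen by a different rule.

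Our proofs draw on three further ideas.
The duality in Lemma~\ref{lem:round} is a form of the minimization formula for the buffered probability of exceedance~\cite{bpoe}.
Describing missing modes through binary tests and data processing follows PacGAN~\cite{pacgan}.
An adversary whose errors are independent across rounds appears in Freund's proof that boosting by majority is optimal~\cite{freund}.

To our knowledge, the exact coverage guarantee, the step rule that attains it for all divergences at once, and the resulting numbers of rounds are new.

\section{Algorithm}\label{sec:alg}

\paragraph{Algorithm overview.}
Fix a target ratio $\psi\in(0,1)$.
If $\psi A<1$, then \eqref{eq:cert} shows that $\Gs$ $\psi$-covers every set of probability at least $W_{T+1}/(1-\psi A)$.
Algorithm~\ref{alg:main} chooses each step to make this threshold as small as possible.
It stores the denominator as a budget $b_t=1-\psi\sum_{s<t}\alpha_s$.
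If the remaining budget can pay for the whole residual, the algorithm spends it and stops.

\begin{algorithm}[t]
\caption{Constructing a mixture by residual line search}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} a number of rounds $T$ and a target ratio $\psi\in(0,1)$.
\STATE \textbf{Input:} a distribution $P$ with density $p$.
\STATE Set $w_1=p$ and $b_1=1$.
\FOR{$t=1,\dots,T$}
\STATE Train $G_t$ on the distribution $P_t$ with density $w_t/W_t$, where $W_t=\int w_t$.
\STATE If $b_tg_t\ge\psi w_t$ almost everywhere, set $\alpha_t=b_t/\psi$ and leave the loop.\label{ln:stop}
\STATE Choose $\alpha_t\in[0,b_t/\psi)$ to minimize $\displaystyle\frac{\int(w_t-\alpha g_t)_+}{b_t-\psi\alpha}$ over $\alpha$.\label{ln:search}
\STATE Set $w_{t+1}=(w_t-\alpha_tg_t)_+$ and $b_{t+1}=b_t-\psi\alpha_t$.
\ENDFOR
\STATE \textbf{Output:} $\Gs=\sum_t\alpha_tG_t/\sum_t\alpha_t$ (or $G_1$ if all steps are zero).
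\end{algorithmic}
\end{algorithm}

\paragraph{Training.}
Any generative model can be used.
The algorithm does not need to know which divergence the training procedure controls, or how well.
It uses $T$ only to decide when to stop, so its guarantee holds after every round.

\paragraph{Access to the generated density.}
Like the main theorem of~\cite{zhong}, our theorems assume that $g_t$ is known.
Only the ratio $g_t/p_t$ is needed, because $w_{t+1}=w_t\cdot(1-\frac{\alpha_t}{W_t}\frac{g_t}{p_t})_+$.
An optimal discriminator $p_t/(p_t+g_t)$ supplies this ratio~\cite{gan}.
Appendix~\ref{app:est} treats inexact estimates.

\paragraph{Finite datasets.}
On $n$ points, the objective in Line~\ref{ln:search} is monotone between consecutive breakpoints $w_t(x)/g_t(x)$.
Its minimum is therefore attained at zero or at a breakpoint, and can be found by sorting in $O(n\log n)$ time.

\section{Theoretical Analysis}\label{sec:analysis}

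We first bound the progress of one round, then construct an adversary that permits no more progress than that.
The proofs are in the supplementary document.

\subsection{Preliminaries}

\paragraph{Notation.}
The space $\X$ is a Borel subset of a Euclidean space, possibly finite.
Densities are written in lowercase and are taken with respect to any measure that dominates the distributions involved.
We write $a_+=\max\{a,0\}$, and $a\sim b$ if $a/b\to1$.

\paragraph{Divergences.}
A \emph{divergence} assigns a value $D(G\|Q)\in[0,\infty]$ to each pair of distributions on a common space, with $D(Q\|Q)=0$.
It must obey \emph{data processing}: applying the same Markov kernel to $G$ and $Q$ does not increase it.
We write $d(u\|v)$ for its value on Bernoulli distributions with means $u$ and $v$, and assume that $d$ is lower semicontinuous on $[0,1]^2$.
All $f$-divergences and all R\'enyi divergences of positive order qualify, with their arguments in either order.

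\paragraph{Methods.}
A \emph{$T$-round method} knows $P$.
In round $t$ it chooses any reweighting $P_t\ll P$ and receives a generator $G_t$.
At the end it outputs any mixture of $G_1,\dots,G_T$.
All its choices may be randomized and may depend on everything seen so far.
Given $D$ and $\gamma\in(0,\infty)$, the generators are \emph{admissible} if $D(G_t\|P_t)\le\gamma$ for all $t$.
A method \emph{guarantees} a property if the property holds whenever the generators are admissible.
For $D=D_{\rm TV}$, admissibility is the hypothesis of \cite[Theorem~1]{zhong}.

\paragraph{The coverage recursion.}
For $\theta\in[0,1]$, define
\begin{equation}\label{eq:m}
m(\theta)=\max\{v\in[0,1]:d(\theta v\|v)\le\gamma\},\qquad
\psi^*=\min\{u\in[0,1]:d(u\|1)\le\gamma\}.
\end{equation}
Thus $m(\theta)$ is the largest mass that one admissible generator can shrink by the factor $\theta$.
The function $m$ is nondecreasing (Appendix~\ref{app:m}), so $m(\theta)<1$ exactly when $\theta<\psi^*$.
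Our answer is the sequence $\mu_t=\mu_t(\psi)$ given by
\begin{equation}\label{eq:rec}
\mu_0=1,\qquad \mu_t=\mu_{t-1}\cdot m(\psi\mu_{t-1}).
\end{equation}

\subsection{Optimal Guarantee of Data Coverage}

The first lemma concerns the line search, with the residual scaled to have mass one.
It says that the best step lowers the threshold by the factor $m(\theta)$ or better (proved in Appendix~\ref{app:round}).

\begin{restatable}{lemma}{lemround}\label{lem:round}
Let $\theta\in(0,1)$, $D(G\|Q)\le\gamma$ and $Q(g<\theta q)>0$. Then
\[
J(\lambda)=\frac{\int(q-\lambda g)_+}{1-\theta\lambda}
\]
attains its minimum on $[0,1/\theta)$, and $0<\min J\le m(\theta)$.
\end{restatable}

For the converse, the adversary picks a set of $P_t$-probability $v_t$ in round $t$ and gives it only probability $u_t$.
It makes this set independent of the past, both under $P$ and under all earlier generators.
The intersection of the sets is then neglected by all generators at once (proved in Appendix~\ref{app:adv}).

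\begin{restatable}{lemma}{lemadv}\label{lem:adv}
For $t=1,\dots,T$, let $0\le u_t\le v_t\le1$ satisfy $v_t>0$ and $d(u_t\|v_t)\le\gamma$.
If $P$ is atomless, then any $T$-round method can be answered with admissible generators so that some set $\Sc$ satisfies
\[
P(\Sc)=\prod_{t=1}^Tv_t\qquad\text{and}\qquad G_t(\Sc)\le u_t\prod_{s=t+1}^Tv_s\quad\text{for all }t.
\]
If $P$ is uniform on $n$ points and all $v_t<1$, the same holds with the equality replaced by $P(\Sc)\ge\prod_tv_t-2T^2/n$.
\end{restatable}

Both lemmas lead to the recursion \eqref{eq:rec}.
Together they give our main theorem (proved in Appendix~\ref{app:main}).

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Let $D$ be any divergence, and let $\gamma>0$, $\psi\in(0,1)$ and $T\ge1$.
\begin{enumerate}
\item[(i)] For any $P$, if the generators are admissible and $\mu_T(\psi)<1$, then the output of Algorithm~\ref{alg:main} $\psi$-covers every set $\Sc$ with $P(\Sc)\ge\mu_T(\psi)$.
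\item[(ii)] If $P$ is atomless and $\mu_T(\psi)>0$, then any $T$-round method can be answered with admissible generators so that some set $\Sc$ has $P(\Sc)=\mu_T(\psi)$ and $G_t(\Sc)\le\psi P(\Sc)$ for all $t$.
\item[(iii)] Let $P$ be atomless, $D$ an $f$-divergence and $\mu\in(0,1)$. Some $T$-round method guarantees $\psi$-coverage of all sets of probability at least $\mu$ if and only if $\mu_T(\psi)\le\mu$.
\end{enumerate}
\end{restatable}

If $\psi<\psi^*$, then $\mu_T(\psi)\le m(\psi)^T\to0$.
If $\psi\ge\psi^*$, then $\mu_T(\psi)=1$ for all $T$.
So $\psi^*$ is the limiting coverage ratio.

\subsection{Insights from the Analysis}

\paragraph{Total variation and uniform mixtures.}
Under the hypothesis of~\cite{zhong}, the recursion has a closed form.
Their mixture is uniform, so we also solve the problem under that restriction (proved in Appendix~\ref{app:tv}).

\begin{restatable}{theorem}{thmtv}\label{thm:tv}
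Let $D=D_{\rm TV}$ and $\gamma,\mu\in(0,1)$. Let $k$ be the least integer with $\gamma^k\le\mu$, and let $T\ge k$.
For any $P$, the update \eqref{eq:update} guarantees that all sets of probability at least $\mu$ are covered at the ratio
\begin{align*}
\psi_{\rm opt}&=(1-\gamma)\,\frac{1-\gamma^T/\mu}{1-\gamma^T}
&&\text{if }\alpha_t=\gamma^{t-1},\\
\psi_{\rm unif}&=\frac{(1-\gamma)(T-k)+1-\gamma^k/\mu}{T}
&&\text{if }\alpha_t=\frac1{1+(1-\gamma)(T-k)}.
\end{align*}
For atomless $P$, no $T$-round method guarantees more than $\psi_{\rm opt}$, none that outputs the uniform mixture guarantees more than $\psi_{\rm unif}$, and none with fewer than $k$ rounds guarantees a positive ratio.
\end{restatable}

In the notation $\mu=2^{-\eta T}$ of \eqref{eq:old}, we obtain
\begin{equation}\label{eq:compare}
\psi_{\rm opt}\ \ge\ \psi_{\rm unif}\ \ge\ (1-\gamma)\Bigl(1-\frac{\eta}{\log_2(1/\gamma)}\Bigr)\ \ge\ 1-\gamma-\eta\ln2 .
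\end{equation}
Whenever \eqref{eq:old} is positive, the last expression is more than $11$ times as large (Appendix~\ref{app:tv}).
Weights do not change the limit $1-\gamma$, but they do change the speed of convergence.
The gap to the limit is of order $\gamma^T$ with weights and of order $1/T$ without them.

\paragraph{The number of generators.}
Let $N(\psi,\mu)=\min\{T:\mu_T(\psi)\le\mu\}$.
By Theorem~\ref{thm:main}, this is the optimal number of rounds for an $f$-divergence and atomless $P$.
It splits into a cost for approaching $\psi^*$ and a cost for reaching small modes (proved in Appendix~\ref{app:rates}).

\begin{restatable}{theorem}{thmrates}\label{thm:rates}
Fix a row of Table~\ref{tab:rates} and a value of $\gamma$.
Uniformly over $\eps\in(0,1)$ and $\mu\in(0,1/e]$,
\[
N(e^{-\eps}\psi^*,\mu)=N_1(\eps)+N_2(\mu)+O(1),
\]
where $N_1$ as $\eps\to0$ and $N_2$ as $\mu\to0$ are asymptotically equal to the entries of the table.
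Moreover, for fixed $\psi\in(0,\psi^*)$ and $P$ uniform on $n$ points, the least number of rounds with which a method can guarantee $\psi$-coverage of every point is $(1+o(1))N_2(1/n)$.
\end{restatable}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
Quantity bounded by $\gamma$ & $\psi^*$ & $N_1(\eps)$ & $N_2(\mu)$\\
\midrule
Total variation & $1-\gamma$ & $\ln(1/\eps)/\ln(1/\gamma)$ & $\ell/\ln(1/\gamma)$\\
Squared Hellinger, $1-\int\sqrt{g_tp_t}$ & $(1-\gamma)^2$ & $4(1-\psi^*)/(\psi^*\eps)$ & $\ell/\ln\frac1{1-\psi^*}$\\
Jensen--Shannon & $s_\gamma$ & $\ln^2(1/\eps)/(2c_\gamma)$ & $\ell/\ln\frac1{1-\psi^*}$\\
$D_{\rm KL}(P_t\|G_t)$, the excess log-loss & $e^{-\gamma}$ & $\frac12\ln^2(1/\eps)$ & $\ell/\ln\ell$\\
$\chi^2$, $\int(p_t-g_t)^2/g_t$ & $1/(1+\gamma)$ & $\log_2(1/\eps)$ & $\log_2\ell$\\
$D_{\rm KL}(G_t\|P_t)$ & $1$ & $\frac\eps\gamma\,e^{\gamma/\eps+\gamma/2+1}$ & $\ell/\ln\frac1{1-e^{-\gamma}}$\\
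\bottomrule
\end{tabular}
\caption{\textbf{Optimal coverage ratios and numbers of rounds.}
Here $\ell=\ln(1/\mu)$, and divergences use natural logarithms.
The first two rows require $\gamma<1$ and the third requires $\gamma<\ln2$.
The number $s_\gamma\in(0,1)$ solves $\ln2+\frac12[s\ln s-(1+s)\ln(1+s)]=\gamma$, and $c_\gamma=s_\gamma\ln(1+1/s_\gamma)$.}
\label{tab:rates}
\end{table}

The table shows what is lost by passing through total variation.
For maximum likelihood, Pinsker's inequality and \eqref{eq:old} give a guarantee only when $\gamma<2\ln^22\approx0.96$, and only after more than $\log_2n$ rounds.
In fact any finite $\gamma$ suffices, and $(1+o(1))\ln n/\ln\ln n$ rounds are enough.
Under a $\chi^2$ bound, the number falls to $(1+o(1))\log_2\ln n$.

\paragraph{Estimated densities.}
The guarantees of Theorem~\ref{thm:tv} tolerate errors in $g_t$.
Underestimates add their total mass to $\gamma$, and overestimates by a bounded factor reduce the ratio by that factor.
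The same argument handles generators that are close to $P_t$ only in Wasserstein distance.
Appendix~\ref{app:est} gives both statements.

\section{Numerical Comparison}

The Fashion-MNIST experiment of~\cite{zhong} has $n=60{,}100$ images and $T=30$ generators.
Table~\ref{tab:num} evaluates the guarantees for this $n$, using the illustrative accuracy $\gamma=0.1$ from that paper.
The entries are values of the formulas; we did not train any models.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $T=5$ & $T=7$ & $T=30$ & $T\to\infty$\\
\midrule
Bound \eqref{eq:old} with the best $\delta$ & none & none & $0.009$ & $0.063$\\
$\psi_{\rm unif}$ & $0.080$ & $0.314$ & $0.763$ & $0.900$\\
$\psi_{\rm opt}$ & $0.359$ & $0.895$ & $0.900$ & $0.900$\\
\bottomrule
\end{tabular}
\caption{\textbf{Ratio guaranteed at every data point}, for $\gamma=0.1$ and $\mu=1/60{,}100$, rounded to three decimals.}
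\label{tab:num}
\end{table}

\section{Conclusion}

The recursion \eqref{eq:rec} determines how much mode coverage a mixture can guarantee from a divergence bound on its components, and a greedy line search on the residual attains it.
This optimality is in the worst case over admissible generators, so a particular model family may permit more.
How the algorithm performs with trained discriminators remains an empirical question.

\newpage
\appendix
\begin{center}\Large\textbf{Supplementary Document}\end{center}

\section{Properties of the Function $m$}\label{app:m}

The extrema in \eqref{eq:m} exist because $d$ is lower semicontinuous and $d(0\|0)=d(1\|1)=0$.

\paragraph{Monotonicity.}
Let $\theta<\theta'\le1$.
Consider the kernel that, with probability $(\theta'-\theta)/(1-\theta)$, replaces a bit by a fresh bit of mean $v$.
It sends the mean $v$ to $v$ and the mean $\theta v$ to $\theta'v$.
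Hence $d(\theta'v\|v)\le d(\theta v\|v)$, and so $m(\theta)\le m(\theta')$.

\paragraph{Continuity at zero.}
The limit $v_0=\lim_{\theta\downarrow0}m(\theta)$ is at least $m(0)$.
Lower semicontinuity gives $d(0\|v_0)\le\gamma$, so $v_0=m(0)$.

\paragraph{Further properties for $f$-divergences.}
Let $f$ be finite and convex on $(0,\infty)$, with $f(1)=0$.
For $\theta\in(0,1]$ and $v\in[0,1)$,
\[
d(\theta v\|v)=vf(\theta)+(1-v)f\Bigl(\frac{1-\theta v}{1-v}\Bigr).
\]
This expression is continuous, and it vanishes when $v=0$ or $\theta=1$.
It follows that $m(\theta)>0$ for $\theta>0$, that $m(\theta)\to1$ as $\theta\uparrow1$, and that
\begin{equation}\label{eq:tight}
d\bigl(\theta m(\theta)\,\|\,m(\theta)\bigr)=\gamma\qquad\text{for }0<\theta<\psi^*.
\end{equation}
Since $f$-divergences are jointly convex, $\{(u,v)\in[0,1]^2:d(u\|v)\le\gamma\}$ is a convex set containing the origin.
Its Minkowski functional at the point $(\theta,1)$ equals $1/m(\theta)$.
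Thus $1/m$ is finite and convex on $(0,1)$, and $m$ is continuous there.

\section{Theoretical Analysis Details}

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}
\lemround*
\begin{proof}
The function $J$ is continuous, and its numerator is at least $\int(q-g/\theta)_+>0$.
So $J(\lambda)\to\infty$ as $\lambda\uparrow1/\theta$, and $J$ attains a positive minimum.
It remains to find one $\lambda$ with $J(\lambda)\le m(\theta)$.
Put $z=g/q$ on $\{q>0\}$, and let $u=\E_Q[z]=G(q>0)$.

Suppose first that $u\le\theta$.
Data processing with the indicator of $\{q>0\}$ gives $d(u\|1)\le\gamma$.
Hence $m(\theta)\ge m(u)=1=J(0)$.

Now suppose that $u>\theta$.
On $[\theta,\infty)$, the function $F(r)=\E_Q[(z-\theta)\one(z\le r)]$ is nondecreasing and right-continuous.
It satisfies $F(\theta)<0$ and tends to $u-\theta>0$.
So $\tau=\min\{r\ge\theta:F(r)\ge0\}$ lies in $(\theta,\infty)$, and $F(\tau-)\le0\le F(\tau)$.
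We can therefore choose $\xi\in[0,1]$ such that
\[
\phi=\one(z<\tau)+\xi\,\one(z=\tau)\qquad\text{satisfies}\qquad\E_Q[(z-\theta)\phi]=0.
\]
Set $\phi=0$ on $\{q=0\}$ and let $v=\E_Q[\phi]$.
Then $\E_G[\phi]=\E_Q[z\phi]=\theta v$.
Apply data processing to the kernel that outputs a bit of mean $\phi(x)$.
This gives $d(\theta v\|v)\le\gamma$, so $v\le m(\theta)$.
Finally,
\[
\int(q-g/\tau)_+=\E_Q[(1-z/\tau)\phi]=v\,(1-\theta/\tau),
\]
which says that $J(1/\tau)=v$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:adv}}\label{app:adv}
We use Lyapunov's convexity theorem \cite[Theorem~5.5]{rudin}: for finite atomless measures $M_1,\dots,M_j$, the set of vectors $(M_1(B),\dots,M_j(B))$, over all measurable $B$, is convex.
In particular, for each $v\in[0,1]$ there is a set $B$ with $M_i(B)=vM_i(\X)$ for all $i$.

\lemadv*
\begin{proof}
We construct nested sets $\Sc_0\supseteq\dots\supseteq\Sc_T=\Sc$.
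In the finite case, $\Sc_0$ consists of the $n$ points.
In the atomless case, fix a distribution $Z$ carried by a $P$-null set, such as a point mass, and let $\Sc_0$ be the complement of that null set.
The distribution $Z$ is used only in rounds with $v_t=1$.

Suppose that the method has chosen $P_t$.
We pick $\phi_t:\X\to[0,1]$ such that
\begin{equation}\label{eq:split}
\int\phi_t\,\mathrm dM=v_tM(\X)\qquad\text{for each }M\in\bigl\{P_t,\ P|_{\Sc_{t-1}},\ G_1|_{\Sc_{t-1}},\dots,G_{t-1}|_{\Sc_{t-1}}\bigr\}.
\end{equation}
In the atomless case, the construction below keeps all these measures absolutely continuous with respect to $P$.
Lyapunov's theorem then lets us take $\phi_t$ to be an indicator.
In the finite case, the $t+1$ equations \eqref{eq:split} define a polytope in $[0,1]^n$ that contains the constant $v_t$.
We take $\phi_t$ to be a vertex, so at most $t+1$ of its coordinates lie strictly between $0$ and $1$.

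Define the distributions $K_1=\phi_tP_t/v_t$ and $K_0=(1-\phi_t)P_t/(1-v_t)$, taking $K_0=Z$ if $v_t=1$.
Then $P_t=v_tK_1+(1-v_t)K_0$. We answer with
\[
G_t=u_tK_1+(1-u_t)K_0,\qquad\text{and set}\qquad\Sc_t=\Sc_{t-1}\cap\{\phi_t=1\}.
\]
Data processing with the kernel $i\mapsto K_i$ gives $D(G_t\|P_t)\le d(u_t\|v_t)\le\gamma$.

Since $K_0(\Sc_t)=0$, we have $G_t(\Sc_t)\le u_t$.
By \eqref{eq:split}, $G_s(\Sc_t)\le v_tG_s(\Sc_{t-1})$ for all $s<t$.
These inequalities give the stated bound on $G_t(\Sc)$.
In the atomless case, \eqref{eq:split} also gives $P(\Sc_t)=v_tP(\Sc_{t-1})$.
In the finite case it gives $P(\Sc_t)\ge v_tP(\Sc_{t-1})-(t+1)/n$, and $\sum_{t=1}^T(t+1)\le2T^2$.
The construction works for every outcome of the method's random choices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\thmmain*
\begin{proof}
(i) Put $\nu_{t-1}=W_t/b_t$.
We show by induction that the algorithm is well defined and that $0<\nu_t\le\mu_t$, as long as it has not stopped in Line~\ref{ln:stop}.
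Initially $\nu_0=\mu_0=1$.

In round $t$, let $\theta=\psi\nu_{t-1}\in(0,1)$.
The test in Line~\ref{ln:stop} asks whether $g_t\ge\theta p_t$ almost everywhere.
If it fails, Lemma~\ref{lem:round} applies to $G_t$ and $P_t$.
The substitution $\alpha=\lambda W_t$ maps $\lambda\in[0,1/\theta)$ onto $\alpha\in[0,b_t/\psi)$, and
\[
\frac{\int(w_t-\alpha g_t)_+}{b_t-\psi\alpha}=\nu_{t-1}\,\frac{\int(p_t-\lambda g_t)_+}{1-\theta\lambda}.
\]
So the minimum in Line~\ref{ln:search} is attained, and its value is $\nu_t$.
By the lemma and the monotonicity of $m$,
\[
0<\nu_t\le\nu_{t-1}\,m(\psi\nu_{t-1})\le\mu_{t-1}\,m(\psi\mu_{t-1})=\mu_t .
\]

If the algorithm stops in Line~\ref{ln:stop}, then the final residual is zero and $A=1/\psi$.
By \eqref{eq:cert}, every set is $\psi$-covered.
Otherwise $\nu_T\le\mu_T<1$, which forces $A>0$.
For $P(\Sc)\ge\mu_T$ we then have $W_{T+1}=\nu_T(1-\psi A)\le(1-\psi A)P(\Sc)$.
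Inserting this into \eqref{eq:cert} gives $\Gs(\Sc)\ge\psi P(\Sc)$.

(ii) Take
\begin{equation}\label{eq:params}
v_t=m(\psi\mu_{t-1}),\qquad u_t=\psi\mu_{t-1}v_t=\psi\mu_t .
\end{equation}
Then $d(u_t\|v_t)\le\gamma$ by the definition of $m$, and $v_t>0$ because $\mu_T>0$.
Lemma~\ref{lem:adv} gives a set with $P(\Sc)=\mu_T$ and $G_t(\Sc)\le\psi\mu_t\cdot\mu_T/\mu_t=\psi P(\Sc)$.

(iii) If $\mu_T(\psi)\le\mu$, apply (i).
Suppose that $\mu_T(\psi)>\mu$.
By Appendix~\ref{app:m}, $\mu_T$ is continuous on $(0,1)$, so $\mu_T(\psi')>\mu$ for some $\psi'\in(0,\psi)$.
Part (ii) for $\psi'$ gives a set with $P(\Sc)>\mu$ to which every mixture assigns probability at most $\psi'P(\Sc)<\psi P(\Sc)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tv}}\label{app:tv}
\thmtv*
\begin{proof}
\emph{Guarantees.}
If the residual becomes zero, it stays zero, and we train the remaining generators on $P$.
With $c=\min\{\alpha_t,W_t\}$ we have $w_{t+1}\le(W_t-c)p_t+c\,(p_t-g_t)_+$.
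Since $\int(p_t-g_t)_+\le\gamma$,
\begin{equation}\label{eq:tvstep}
W_{t+1}\le W_t-(1-\gamma)\min\{\alpha_t,W_t\}.
\end{equation}
The right side is nondecreasing in $W_t$, so we may replace $W_t$ there by any upper bound.

For $\alpha_t=\gamma^{t-1}$, induction gives $W_{t+1}\le\gamma^t$.
Also $A=(1-\gamma^T)/(1-\gamma)$, so \eqref{eq:cert} yields
\[
\Gs(\Sc)\ge\frac{1-\gamma}{1-\gamma^T}\bigl(P(\Sc)-\gamma^T\bigr).
\]
For $\alpha_t=1/a$ with $a=1+(1-\gamma)(T-k)$, induction gives $W_{t+1}\le1-(1-\gamma)t/a$ for $0\le t\le T-k$.
Thus $W_{T-k+1}\le1/a$, and the last $k$ rounds give $W_{T+1}\le\gamma^k/a$.
Here $A=T/a$, so
\[
\Gs(\Sc)\ge\frac{aP(\Sc)-\gamma^k}{T}.
\]
For $P(\Sc)\ge\mu$, these two bounds are at least $\psi_{\rm opt}P(\Sc)$ and $\psi_{\rm unif}P(\Sc)$.

\emph{Optimality.}
Here $d(u\|v)=|u-v|$.
For any number of rounds $T$, Lemma~\ref{lem:adv} with $(u_t,v_t)=(0,\gamma)$ gives a set of probability $\gamma^T$ that all generators miss.
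This settles all cases with $\gamma^T\ge\mu$, including $T<k$.

Now let $\gamma^T<\mu$ and $\psi=\psi_{\rm opt}$, so that $x=\psi/(1-\gamma)\in(0,1)$.
For $\theta\le1-\gamma$ we have $m(\theta)=\gamma/(1-\theta)$.
The recursion \eqref{eq:rec} becomes $1/\mu_t=(1/\mu_{t-1}-\psi)/\gamma$, and so
\[
1/\mu_T=x+(1-x)\gamma^{-T}=1/\mu .
\]
Theorem~\ref{thm:main}(ii) now shows that $\psi_{\rm opt}$ cannot be exceeded.

For uniform mixtures, let $v=\mu/\gamma^{k-1}\in[\gamma,1)$.
Apply Lemma~\ref{lem:adv} with $(u_t,v_t)=(1-\gamma,1)$ in the first $T-k$ rounds, $(v-\gamma,v)$ in the next round, and $(0,\gamma)$ in the last $k-1$ rounds.
Then $P(\Sc)=\mu$ and
\[
\sum_{t=1}^TG_t(\Sc)\le(T-k)(1-\gamma)\mu+(v-\gamma)\gamma^{k-1}=T\psi_{\rm unif}\,\mu.\qedhere
\]
\end{proof}

\paragraph{Proof of \eqref{eq:compare} and the comparison with \eqref{eq:old}.}
The first inequality follows from the optimality of $\psi_{\rm opt}$.
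Let $L=\log_{1/\gamma}(1/\mu)=\eta T/\log_2(1/\gamma)$ and $s=k-L\in[0,1)$.
By convexity, $\gamma^k/\mu=\gamma^s\le1-(1-\gamma)s$.
Hence $\psi_{\rm unif}\ge(1-\gamma)(1-L/T)$, which is the second inequality.
The third follows from $\ln(1/\gamma)\ge1-\gamma$.

If \eqref{eq:old} is positive, then $y=(1-\eta)\ln2-\gamma$ lies in $(0,\ln2)$, and \eqref{eq:old} is at most $y/8$.
On the other hand, $1-\gamma-\eta\ln2=y+1-\ln2\ge y/\ln2$.
In particular $L<T$, so Theorem~\ref{thm:tv} applies, and the two bounds differ by a factor of at least $8/\ln2>11$.

\subsection{Proof of Theorem~\ref{thm:rates}}\label{app:rates}
\thmrates*
\begin{proof}
The values of $\psi^*$ follow by solving $d(u\|1)=\gamma$.
In the last row $d(u\|1)=\infty$ for all $u<1$, so $\psi^*=1$.

\emph{Step 1: splitting the count.}
For $x>0$, let $\Delta(x)=-\ln m(\psi^*e^{-x})$.
This function is positive, finite and nondecreasing.
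With $\psi=e^{-\eps}\psi^*$ and $x_t=\eps+\ln(1/\mu_t)$, the recursion \eqref{eq:rec} reads
\[
x_0=\eps,\qquad x_{t+1}=x_t+\Delta(x_t).
\]
Let $K(a,b)$ be the number of iterations needed to get from $a$ to a value of at least $b$.
Then $N(\psi,\mu)=K(\eps,\eps+\ell)$.
The iterated map is increasing, so for $a\le c\le b$,
\[
K(a,c)+K(c,b)-1\le K(a,b)\le K(a,c)+K(c,b).
\]
For $\eps<1\le\ell$ we also have $K(\ell,\ell+\eps)\le\lceil1/\Delta(1)\rceil$.
This proves the decomposition with $N_1=K(\eps,1)$ and $N_2=K(1,\ell)$.
The same inequalities give $N(\psi,\mu)=N_2(\mu)+O(1)$ for any fixed $\psi\in(0,\psi^*)$.

\emph{Step 2: counting iterations.}
For $a<b$, let $I=\int_a^b\mathrm dx/\Delta(x)$. We claim that
\begin{equation}\label{eq:count}
I\le K(a,b)\le I+1+\ln\frac{\Delta(b)}{\Delta(a)}.
\end{equation}
Indeed, consecutive iterates $x$ and $x'=x+\Delta(x)$ satisfy
\[
1\ge\int_x^{x'}\frac{\mathrm dy}{\Delta(y)}\ge\frac{\Delta(x)}{\Delta(x')}\ge1-\ln\frac{\Delta(x')}{\Delta(x)}.
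\]
To obtain \eqref{eq:count}, sum the upper bound over all iterations, and the lower bound over all iterations but the last.

When $\Delta$ is asymptotically linear, we count directly.
If $\Delta(x)\sim cx$ as $x\to0$, then $x'/x\to1+c$, so $N_1\sim\ln(1/\eps)/\ln(1+c)$.
Likewise, if $\Delta(x)\sim cx$ as $x\to\infty$, then $N_2\sim\ln\ell/\ln(1+c)$.

\emph{Step 3: the six divergences.}
If $m(0)>0$, then $\Delta(x)\to\ln(1/m(0))$ as $x\to\infty$, and \eqref{eq:count} gives $N_2\sim\ell/\ln(1/m(0))$.
The first three divergences are symmetric, so $d(0\|v)=d(1\|1-v)=d(1-v\|1)$ and $m(0)=1-\psi^*$.
In the last row, $d(0\|v)=-\ln(1-v)$ and $m(0)=1-e^{-\gamma}$.
This gives $N_2$ in these four rows.

For the other entries, write $\theta=\psi^*e^{-x}$, $v=m(\theta)$ and $\bar v=1-v$.
By Appendix~\ref{app:m}, $\bar v\to0$ as $x\to0$, and hence $\Delta(x)\sim\bar v$ in that limit.
In each case we solve \eqref{eq:tight}.

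\emph{Total variation.}
Here $1/v=(1-\theta)/\gamma$, so $\Delta(x)\sim(1/\gamma-1)x$ as $x\to0$.

\emph{Squared Hellinger.}
The equation is $v\sqrt\theta+\sqrt{(1-v)(1-\theta v)}=\sqrt{\psi^*}$.
Isolating the second root and squaring gives
\[
\frac1v=1+\frac{(\sqrt{\psi^*}-\sqrt\theta)^2}{1-\psi^*},
\qquad\text{so}\qquad
\Delta(x)\sim\frac{\psi^*x^2}{4(1-\psi^*)}\quad\text{as }x\to0.
\]

\emph{Jensen--Shannon.}
We have $d(\theta v\|v)=j(\theta v,v)+j(1-\theta v,\bar v)$, where
\[
2j(a,b)=a\ln(2a)+b\ln(2b)-(a+b)\ln(a+b).
\]
Near $(\theta,\bar v)=(\psi^*,0)$, every term other than $\frac12\bar v\ln\bar v$ is smooth.
Thus $\gamma=d(\theta\|1)+\frac12\bar v\ln\bar v+O(\bar v)$.
The derivative of $d(\theta\|1)$ in $\theta$ is $\frac12\ln\frac\theta{1+\theta}$, so $d(\theta\|1)=\gamma+\frac12c_\gamma x+O(x^2)$.
Hence $\bar v\ln(1/\bar v)\sim c_\gamma x$, and $\Delta(x)\sim c_\gamma x/\ln(1/x)$ as $x\to0$.

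\emph{$D_{\rm KL}(P_t\|G_t)$.}
The equation is
\[
v(\gamma+x)+\bar v\ln\frac{\bar v}{1-\theta v}=\gamma .
\]
As $x\to0$, it gives $vx=\bar v\ln(1/\bar v)+O(\bar v)$, so $\Delta(x)\sim x/\ln(1/x)$.
The second term on the left always lies in $[-v,0]$, because $\bar v\le1-\theta v\le1$ and $\bar v\ln\bar v\ge\bar v-1$.
So as $x\to\infty$ we get $v\sim\gamma/x$ and $\Delta(x)\sim\ln x$.

\emph{$\chi^2$.}
The equation is $v(1-\theta)^2=\gamma\theta(1-\theta v)$, which gives
\[
\frac1v=1+\frac{(1-\theta)(1-e^{-x})}{\gamma\theta}.
\]
Since $1-\psi^*=\gamma\psi^*$, we have $\Delta(x)\sim x$ as $x\to0$.
The formula also gives $\Delta(x)\sim x$ as $x\to\infty$.

\emph{$D_{\rm KL}(G_t\|P_t)$.}
Here $\theta=e^{-x}$. With $y=1-\theta$, the equation is
\[
\ln\Bigl(\theta+\frac y{\bar v}\Bigr)=\frac{\gamma+x\theta v}{y+\theta\bar v}.
\]
As $x\to0$, the right side tends to infinity, so $\bar v=o(y)$.
The right side is then at least $\gamma/(2x)$ for small $x$, so $\bar v=O(e^{-\gamma/(2x)})$.
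Using $y=x-x^2/2+O(x^3)$, we find that it equals $\gamma/x+\gamma/2+1+o(1)$.
Therefore $\Delta(x)\sim xe^{-\gamma/x-\gamma/2-1}$.

The remaining entries of the table now follow from Step~2.
For total variation and $\chi^2$ we use the direct count.
For the others we use \eqref{eq:count}, whose logarithmic term is of lower order in each case, together with
\[
\int_\eps^1\frac{\mathrm dx}{x^2}\sim\frac1\eps,\quad
\int_\eps^1\frac{\ln(1/x)}x\,\mathrm dx=\frac{\ln^2(1/\eps)}2,\quad
\int_\eps^1\frac{e^{\gamma/x}}x\,\mathrm dx\sim\frac\eps\gamma e^{\gamma/\eps},\quad
\int_2^\ell\frac{\mathrm dx}{\ln x}\sim\frac\ell{\ln\ell}.
\]

\emph{Step 4: finite datasets.}
Let $T$ be the least number of rounds that suffices.
Theorem~\ref{thm:main}(i) gives $T\le N(\psi,1/n)=N_2(1/n)+O(1)=O(\ln n)$.
For the lower bound, apply the finite case of Lemma~\ref{lem:adv} with the parameters \eqref{eq:params} for the ratio $\psi/2$.
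All $v_t$ lie in $(0,1)$, because $0<\psi/2<\psi^*$.
Write $\mu'=\mu_T(\psi/2)$.
Since every point is $\psi$-covered,
\[
\psi\,(\mu'-2T^2/n)\le\psi P(\Sc)\le\Gs(\Sc)\le\psi\mu'/2 .
\]
Hence $\mu'\le4T^2/n$, that is, $T\ge N(\psi/2,4T^2/n)$.
As $\ln(n/(4T^2))\sim\ln n$, the right side is $(1+o(1))N_2(1/n)$ in every row.
\end{proof}

\subsection{Use of Estimated Densities}\label{app:est}

Suppose that the update \eqref{eq:update} is run with nonnegative functions $\hat g_t$ in place of $g_t$.
The proof of \eqref{eq:tvstep} uses only the bound on $\int(p_t-g_t)_+$, and the proof of \eqref{eq:cert} does not need $g_t$ to integrate to one.
So if $\int(p_t-\hat g_t)_+\le\hat\gamma<1$ in every round, and the steps of Theorem~\ref{thm:tv} are computed from $\hat\gamma$, then
\begin{equation}\label{eq:est}
\frac1A\sum_t\alpha_t\int_\Sc\hat g_t\ \ge\ \hat\psi\,P(\Sc)\qquad\text{whenever }P(\Sc)\ge\mu .
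\end{equation}
Here $\hat\psi$ is $\psi_{\rm opt}$ or $\psi_{\rm unif}$ evaluated at $\hat\gamma$, and we assume $\hat\gamma^T\le\mu$.

\paragraph{Imperfect discriminators.}
Assume that $D_{\rm TV}(G_t\|P_t)\le\gamma$ and that the estimates satisfy two conditions:
\begin{enumerate}
\item $\int(\min\{p_t,g_t\}-\hat g_t)_+\le\eps'$ in each round, where $\gamma+\eps'<1$;
\item $\sum_t\alpha_tg_t\ge\rho\sum_t\alpha_t\hat g_t$ almost everywhere, for some $\rho>0$.
\end{enumerate}
Since $(p_t-\hat g_t)_+\le(p_t-g_t)_++(\min\{p_t,g_t\}-\hat g_t)_+$, the first condition lets us take $\hat\gamma=\gamma+\eps'$.
The second turns \eqref{eq:est} into $\Gs(\Sc)\ge\rho\hat\psi P(\Sc)$.
These conditions are modeled on the two discriminator conditions of~\cite{zhong} but differ from them, because our update uses the value of the estimate while theirs compares it with a threshold.

\paragraph{Wasserstein error.}
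Suppose that each round supplies a coupling $(X,Y)$ of $P_t$ and $G_t$ with $\Pr[\|X-Y\|>r]\le\gamma$.
By Markov's inequality, such a coupling exists if the $1$-Wasserstein distance is at most $r\gamma$.
Let $\hat g_t$ be the density of the measure $B\mapsto\Pr[X\in B,\ \|X-Y\|\le r]$.
Then $\int(p_t-\hat g_t)_+\le\gamma$ and $\int_\Sc\hat g_t\le G_t(\Sc^r)$, where $\Sc^r$ is the set of points at distance at most $r$ from $\Sc$.
So \eqref{eq:est} with $\hat\gamma=\gamma$ gives $\Gs(\Sc^r)\ge\hat\psi P(\Sc)$.
This applies in particular to continuous generators trained on a finite dataset, for which the total variation distance is always one.

\end{document}
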